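# Instance-Optimal Federated Q-Learning with Adversarial Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ agents that each draw $T$ samples from a discounted Markov decision process (MDP) with effective horizon $H$, while a fraction $\varepsilon$ of them send arbitrary messages. Maity and Mitra estimate the optimal $Q$-function in this setting with error $\widetilde O\big((N^{-1/2}+\varepsilon)H^{5/2}/\sqrt{\lambda_{\min}T}\big)$, where $\lambda_{\min}$ is the smallest visitation probability. We determine the cost of corruption for each individual MDP. With the same order of communication, we first reduce $H^{5/2}$ to $H^{3/2}$. Once the action gap is resolved, we replace the whole worst-case factor by a constant $\nu$ of the instance, which can be polynomially smaller. We then prove a local lower bound for every MDP and every collection of sampling distributions. It has a closed form, in which the adversary discounts each agent's sample size. A second algorithm attains this bound, for large $T$ and up to the square root of a logarithm, whenever no agent holds too large a share of the data on any state-action pair. This includes partial coverage. Under Markovian sampling, the mixing time affects only the required trajectory length.

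## 1 Introduction

Federated reinforcement learning pools the experience of many agents in order to learn faster. Pooling also lets a few dishonest agents bias the result. Maity and Mitra [1] quantified this tradeoff for asynchronous $Q$-learning. For rewards in $[-1,1]$ and $H=1/(1-\gamma)$, their main theorem gives an $\ell_\infty$ error of

$$
\widetilde O\left(\frac{H^{5/2}}{\sqrt{\lambda_{\min}T}}\Big(\frac1{\sqrt N}+\varepsilon\Big)\right)\tag{1}
$$

after $O(H\log(NT))$ rounds. They also construct MDPs on which an error of order $\varepsilon H/\sqrt{\lambda_{\min}T}$ is unavoidable.

These bounds differ by $H^{3/2}$. Moreover, even a tight worst-case bound would charge every problem for the noisiest MDP and the least active agent. We therefore ask: *how much damage can adversarial agents do on a given MDP, with given sampling distributions?*

**Our Contributions.**

- **An instance-dependent rate.** Theorem 1 improves (1) by a factor of $H$ on every MDP. After a gap-dependent number of samples, its leading term is $\widetilde O((N^{-1/2}+\varepsilon)\nu/\sqrt T)$, where $\nu\le H^{3/2}/\sqrt{\lambda_{\min}}$ depends on the instance. Messages remain the size of a $Q$-table.

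- **A lower bound for every instance.** Theorem 2 gives a local lower bound of order $\mathfrak C/\sqrt T$, for an explicit functional $\mathfrak C$ of the MDP, the sampling distributions and the number of adversaries. For identical agents, $\mathfrak C=\nu\sqrt{1/N+\varepsilon^2}$, which matches Theorem 1.

- **A matching rate for heterogeneous agents.** Theorem 3 attains $\widetilde O(\mathfrak C/\sqrt T)$ under partial coverage. With $f$ adversaries, it suffices that no agent holds more than a $1/(15f)$ share of the visits to any pair.

- **No mixing time in the rate.** Theorem 4 extends these results to Markovian trajectories and removes the multiplicative mixing-time factor of [1, Theorem 4].

**Related Work.** The closest results are [1] and its synchronous predecessor [2]. For one honest agent with a generative model, the worst-case exponent $3/2$ is due to Azar et al. [4]. Khamaru et al. [3] identified the instance constant in that setting. We use their two-point notion of local optimality and a similar perturbation of the MDP. Without adversaries, Woo et al. [5] study heterogeneous federated sampling, and Salgia and Chi [6] obtain the optimal worst-case federated rate under synchronous sampling. Li et al. [7] obtain an additive mixing-time cost for a single agent.

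Our aggregation rules build on the trimmed mean of Yin et al. [8]. Distributed Newton corrections appear in [11], and Byzantine-robust versions for M-estimation in [12, 13]. Chen et al. [9] handle unequal batch sizes in episodic Byzantine reinforcement learning by capping the largest batches, an idea we reuse. Hu and Reingold [10] estimate a mean in Euclidean norm from incomplete, corrupted vectors, using random grouping as a preprocessing step. Hiding a perturbation inside contamination is the argument of [14], also used in [1]. The duality between linear estimators and two-point bounds is classical [15]. To our knowledge, the functional $\mathfrak C$ and the matching bounds under corruption are new.

## 2 Background and Problem Formulation

**MDP Model.** Let $\mathcal X=\mathcal S\times\mathcal A$ be the finite set of state-action pairs, and let $D=|\mathcal X|$. A visit to $x$ produces a reward $r\in[-1,1]$ with mean $R(x)$ and, independently, a next state $s'\sim P_x$. The Bellman operator is

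$$
\mathcal TQ(x)=\mathbb E\big[r+\gamma\max_aQ(s',a)\big].
$$

Its fixed point is $Q^*$, and $V^*(s)=\max_aQ^*(s,a)$. Let $\Pi^*$ be the set of deterministic policies that are greedy for $Q^*$. The gap $\Delta$ is the smallest positive value of $V^*(s)-Q^*(s,a)$, or $\infty$ if there is none. Optimal policies need not be unique.

For a policy $\pi$, let $P^\pi$ be the transition matrix from $x$ to $(s',\pi(s'))$. Define

$$
G^\pi=(I-\gamma P^\pi)^{-1},\qquad \sigma(x)^2=\operatorname{Var}\big(r+\gamma V^*(s')\big).
$$

Each row $G_x^\pi$ is nonnegative and sums to $H$. Products and squares of vectors are entrywise.

**Sampling Model.** Agent $i$ visits $T$ pairs drawn independently from an unknown distribution $\lambda_i$, and different agents are independent. In [1], $\lambda_i$ is the stationary distribution of a behavior policy. Here it may be arbitrary. Section 6 treats trajectories.

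Let $\lambda_{\min}$ be the smallest *positive* value of $\lambda_i(x)$, and let

$$
\bar N=\min_x|\{i:\lambda_i(x)>0\}|\ge1 .
$$

*Full coverage* means $\bar N=N$.

**Adversarial Agent Model.** An unknown set $\mathcal B$ of at most $f=\varepsilon N$ agents is fixed before the run. Its members know the MDP, the algorithm and all data collected so far. They may collude and send anything, including false visit counts. The server knows $f$ and replaces malformed messages by valid defaults.

**Problem 1.** For a given MDP and given $(\lambda_i)$, find the smallest achievable value of $\|\widehat Q-Q^*\|_\infty$, and attain it without knowing either.

**Notation.** The letters $C,C_1$ denote universal constants, and $C$ may change between lines. For a failure probability $\delta\in(0,1)$, put

$$
L=\log\frac{100ND}{\delta},\qquad n=\lambda_{\min}T,\qquad
\psi_k=\sqrt{\frac Lk}+\frac fk\sqrt{\log\frac{ek}{f}} .
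$$

The last term is zero when $f=0$. We take $T$ to be divisible by four.

**Challenges.** When the server aggregates each pair separately, adversaries can bias all pairs in the same direction. Bellman iteration then adds these biases, whereas honest noise partly cancels. We therefore limit an agent's influence *after* its errors have been propagated through $G^\pi$. This matrix is unknown, and under partial coverage an agent cannot estimate it alone.

## 3 Robust Federated Q-Learning with a Newton Correction

Each agent divides its samples into four consecutive blocks of equal length, numbered $0$ to $3$. The operation $\operatorname{trim}$ deletes the $f$ largest and $f$ smallest entries of a list and averages the rest.

■ **Census.** Agent $i$ reports a quota $m_i(x)\in\{0,\dots,T\}$, equal to one third of its block-0 visits to $x$, rounded up. In each later block, it uses only its first $m_i(x)$ visits to $x$. If it has too few visits, it sends default values. Write $\widehat{\mathcal T}_i^{\,b}$ for its empirical Bellman operator from block $b$.

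Let $m_{(k)}(x)$ be the $k$-th largest reported quota at $x$. The server computes

$$
\rho(x)=\min_{\max(3f,1)\le k\le N}\psi_k\sqrt{\frac1{m_{(k)}(x)}+\frac{HL}{m_{(k)}(x)^2}},
\qquad \rho=\max_x\rho(x),\qquad E=144\rho H^{3/2},\tag{2}
$$

with $1/0=\infty$. The *panel* $\mathcal J(x)$ consists of the $k$ agents with the largest quotas at $x$, for a minimizing $k$.

■ **Warm Start.** The server runs value iteration with trimmed messages. Every iteration reuses block 1, so the samples are not divided among the rounds.

■ **Correction.** Each agent multiplies a fresh Bellman residual by its own estimate of $G^\pi$. The server trims the resulting vectors.

**Algorithm 1.**

1. Run the census on block 0. Set $Q_0=0$ and $K=\lceil H\log(NT)\rceil$.
2. For $j=0,\dots,K-1$, broadcast $Q_j$ and set
$$Q_{j+1}(x)=\operatorname{trim}\{\widehat{\mathcal T}_i^{\,1}Q_j(x):i\in\mathcal J(x)\}.$$
3. Broadcast $Q_K$ and a policy $\pi$ that is greedy for it.
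4. Agent $i$ forms its empirical kernel $\widehat P_i$ from block 2 and sets $\widehat G_i=(I-\gamma\widehat P_i^\pi)^{-1}$.
5. Agent $i$ computes $Y_i=\widehat{\mathcal T}_i^{\,3}Q_K-Q_K$ and sends $\widehat G_iY_i$.
6. Return $\widehat Q(x)=Q_K(x)+\operatorname{clip}_{[-E,E]}\big(\operatorname{trim}\{\widehat G_iY_i(x):i\in[N]\}\big)$.

Each agent uploads $K+2$ messages of at most $D$ numbers.

## 4 Main Results

Under full coverage, define

$$
\nu^2=\max_{\pi\in\Pi^*}\max_x\sum_y\frac{G^\pi(x,y)^2\sigma(y)^2}{\min_i\lambda_i(y)} .
$$

Appendix A shows that $\nu^2\le H^3/\lambda_{\min}$.

**Theorem 1 (Instance-dependent rate under full coverage).** *Assume full coverage, $\varepsilon\le1/4$ and $\lambda_{\min}T\ge50HL$. With probability at least $1-\delta$, Algorithm 1 satisfies*

$$
\|\widehat Q-Q^*\|_\infty\le C_1\psi_N\frac{H^{3/2}}{\sqrt{\lambda_{\min}T}}.\tag{3}
$$

*If the right side of (3) is less than $\Delta$, then on the same event*

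$$
\|\widehat Q-Q^*\|_\infty\le C\left(\sqrt{\frac LN}+\varepsilon\sqrt{\log\frac e\varepsilon}\right)\left(\frac{\nu}{\sqrt T}+\frac{H^{5/2}\sqrt L}{\lambda_{\min}T}\right).\tag{4}
$$

**Discussion.**

- **Comparison with (1).** The sample-size condition of [1, Theorem 1] implies ours, and we need no lower bound on $N$. Bound (3) gains a factor of $H$ in both terms, with no additional logarithms. The $1/T$ term in (4) is dominated once $T\ge H^5L/(\lambda_{\min}\nu)^2$.

- **The gain over the worst case can be polynomial.** Take $S$ states, one action, uniform transitions, uniform sampling and fair $\pm1$ rewards. Then $\Delta=\infty$, $\sigma\equiv1$ and $G^\pi=I+(\gamma H/S)\mathbf 1\mathbf 1^\top$, so $\nu^2=S+H^2-1$. For $S=H^2$, the coefficient of $(N^{-1/2}+\varepsilon)/\sqrt T$ is of order $H^{7/2}$ in (1), $H^{5/2}$ in (3), and $H$ in (4).

- **Larger corruption fractions.** For $1/4<\varepsilon<1/2$, let each agent run Algorithm 1 alone, with $f=0$ and failure probability $\delta/N$. The entrywise median of the outputs lies between honest outputs. Hence Theorem 1 holds in this range with $\sqrt L$ in place of $\psi_N$.

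**Proof Sketch for Theorem 1.** We first show that the computable radius $E$ covers the error of the warm start. This step does not need full coverage.

**Lemma 1 (Certified warm start).** *If $\bar N\ge4f$ and $n\ge50HL$, then with probability at least $1-16NDe^{-L}$,*

$$
\|Q_K-Q^*\|_\infty\le E\le\tfrac12C_1\psi_{\bar N}H^{3/2}/\sqrt n .
$$

The iterates depend on the reused data and on the attack. However, trimming is monotone, so they can be trapped between the two fixed tables $Q^*\pm\eta(2H^2-(Q^*)^2)$, for a suitable $\eta$. Concentration is needed only at these tables. Once $2E<\Delta$, the policy $\pi$ is optimal. Each honest correction then equals $Q^*-Q_K$, plus noise of size about $\nu/\sqrt T$, plus a second-order bias. Appendix C gives the proofs.

■ **Information-Theoretic Lower Bound.** Let $w=(w_i(y))$ be a nonnegative array with $\sum_iw_i(y)>0$ for all $y$. Define the norm

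$$
\|g\|_w^2=\max_{p}\ \sum_y\frac{g(y)^2}{\sum_i w_i(y)/(1+f^2p_i)},\tag{5}
$$

where $p$ ranges over probability vectors on $[N]$. It increases with $|g|$ and decreases with $w$. The complexity of an instance is

$$
\mathfrak C(\lambda)=\max_{\pi\in\Pi^*}\max_x\|G^\pi_x\,\sigma\|_\lambda .
$$

In words, the adversary chooses $p$ and divides agent $i$'s sample size by $1+f^2p_i$. Cauchy–Schwarz, applied to $\bar N$ agents that visit $y$, gives

$$
\sum_i\frac{\lambda_i(y)}{1+f^2p_i}\ge\lambda_{\rm eff}:=\frac{\lambda_{\min}}{1/\bar N+f^2/\bar N^2}.\tag{6}
$$

**Theorem 2 (Local lower bound).** *Fix any MDP $\mathcal M$, any $(\lambda_i)$ with $\bar N\geq 1$, and any $f$. Suppose $\mathfrak C=\mathfrak C(\lambda)>0$ and*

$$
T\ge\max\{H^2/\lambda_{\rm eff},\ H^4/(\lambda_{\rm eff}\mathfrak C)^2\}.
$$

*There is an MDP $\mathcal M'$, with the same reward and transition supports and sampled with the same $(\lambda_i)$, for which the following holds. For every algorithm, even with unlimited communication, some attack by at most $f$ agents on $\mathcal M$ or on $\mathcal M'$ causes an error of at least $\mathfrak C/(20\sqrt T)$ with probability at least $1/4$.*

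**Main Takeaway.** If the $\lambda_i$ coincide, convexity shows that the uniform $p$ maximizes (5). Thus $\mathfrak C=\nu\sqrt{1/N+\varepsilon^2}$. The leading term of (4) is then locally optimal on every MDP, up to $\sqrt L$ in the statistical term and $\sqrt{\log(e/\varepsilon)}$ in the corruption term. The same holds when the $\lambda_i$ agree up to constant factors. Appendix E proves Theorem 2.

## 5 Extension to the Partial-Coverage Setting

For dissimilar agents, $\nu$ can be pessimistic or undefined. We now aim for $\mathfrak C$ itself. Assume $f\ge1$ and $\bar N\ge15f$.

Suppose an array $w$ has at least $q$ positive entries at each pair. Let $c(y)$ be the largest $c$ with $\sum_i\min\{w_i(y),c\}\ge qc$, and define the capped array

$$
w_i^{[q]}(y)=\min\{w_i(y),c(y)\}.
$$

The level $c(y)$ is at least the smallest positive entry at $y$. Put $\bar\lambda=\lambda^{[15f]}$. Then $\bar\lambda=\lambda$ whenever

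$$
\lambda_i(y)\le\frac1{15f}\sum_j\lambda_j(y)\qquad\text{for all }i,y.\tag{7}
$$

**Algorithmic Modifications.** Algorithm 2 keeps steps 1–3 of Algorithm 1 and continues as follows. Agents report only on pairs with a positive quota.

4. From block 2, agent $i$ sends its empirical transition row at each $y$. It also sends the sample standard deviation of $r+\gamma\max_aQ_K(s',a)$ at $y$, increased by $2H\sqrt{2L/(m_i(y)-1)}$.
5. The server trims the latter reports over $\mathcal J(y)$ to obtain $\widehat\sigma(y)$. It takes $\widehat P_y$ to be the panel row at the center of the smallest $\ell_1$ ball containing $f+1$ panel rows, among balls centered at panel rows. It sets
$$\widehat G=(I-\gamma\widehat P^\pi)^{-1},\qquad w_i(y)=\frac{m_i(y)}{\widehat\sigma(y)^2+H^2L/m_i(y)},$$
with $w_i(y)=0$ when $m_i(y)=0$.
6. The agents then collect block 3 and send the residuals $Y_i$.
7. Return $\widehat Q(x)=Q_K(x)+\operatorname{clip}_{[-E,E]}\big(\mathsf{LinEst}(\widehat G_x)\big)$.

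The routine $\mathsf{LinEst}$, defined in Appendix B, robustly estimates a linear functional of the mean residual. It uses one convex program and a randomized procedure with expected polynomial running time.

**Theorem 3 (Instance-dependent rate under partial coverage).** *Assume $f\ge1$, $\bar N\ge15f$ and $n\ge50HL$. With probability at least $1-\delta$, Algorithm 2 has error at most $C_1\psi_{\bar N}H^{3/2}/\sqrt n$. If this quantity is less than $\Delta$, then on the same event*

$$
\|\widehat Q-Q^*\|_\infty\le C\sqrt{\frac LT}\,\mathfrak C(\bar\lambda)+C\psi_{\bar N}\frac{H^{5/2}L\sqrt{|\mathcal S|}}{\lambda_{\min}T}.\tag{8}
$$

**Discussion.** Under (7), Theorems 2 and 3 match up to $O(\sqrt L)$ on every MDP with $\mathfrak C>0$, for all large $T$. The leading term depends on the agents' collective coverage, and $\lambda_{\min}$ appears only in the remainder.

Algorithm 2 needs one upload of $O(D|\mathcal S|)$ numbers. Also, $f$ bounds the *total* number of adversaries, whereas [1, Theorem 3] bounds their fraction among the visitors of each pair. The hypotheses of the two partial-coverage theorems therefore differ.

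## 6 Extension to the Markovian Setting

Now let agent $i$ follow a fixed behavior policy along one trajectory, with stationary distribution $\lambda_i$ on $\mathcal X$. Assume the chain starts in the support of $\lambda_i$ and is irreducible and aperiodic there. Let $\tau$ bound the times at which these chains mix to total variation distance $1/4$.

**Theorem 4 (Markovian extension).** *If, in addition, $n\ge1000\,\tau\,(L+\log(1/\lambda_{\min}))$, then Theorems 1 and 3 hold with the same algorithms and bounds. Theorem 2 holds when both MDPs use the same behavior policies and the initial distributions $\lambda_i$.*

**Main Takeaway.** Mixing is needed only to ensure that agents fill their quotas. The algorithms do not need to know $\tau$. Appendix F gives the proof.

## 7 Conclusion

The functional $\mathfrak C$ describes the cost of adversarial agents on an individual MDP, up to a logarithmic factor, whenever (7) holds and $T$ is large. We leave open the exact local rate when (7) fails, and the instance-dependent rate before the action gap is resolved.

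## Appendix A: Standard Results

We use three concentration inequalities.

**(A1) Bernstein.** Call $Z$ a $(v,b)$-*sum* if it is a sum of independent centered variables, each bounded in absolute value by $b$, with total variance at most $v^2$. Then $\mathbb P(|Z|>v\sqrt{2t}+bt)\le2e^{-t}$.

**(A2) Vector means.** Consider $m$ i.i.d. vectors bounded by $b$ in a Euclidean seminorm. With probability at least $1-e^{-t}$, their average is within $b(1+\sqrt{2t})/\sqrt m$ of its mean. This follows from the second-moment bound and McDiarmid's inequality.

**(A3) Standard deviations** [18, Theorem 10]. Consider $m\ge2$ i.i.d. variables in an interval of length $b$. With probability at least $1-2e^{-t}$, the square root of their unbiased sample variance is within $b\sqrt{2t/(m-1)}$ of their standard deviation.

We also need a form of the total variance bound of [4]. Since $r+\gamma V^*(s')=(1-\gamma)Hr+\gamma V^*(s')$, convexity of the square gives

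$$
\sigma^2+(Q^*)^2\le H+\gamma P(V^*)^2.\tag{9}
$$

For $\pi\in\Pi^*$, this reads $\sigma^2\le H-(I-\gamma P^\pi)(Q^*)^2$. Hence $G^\pi\sigma^2\le H^2$. The entries of $G^\pi$ are at most $H$, so

$$
\|G_x^\pi\sigma\|_2^2\le H^3.\tag{10}
$$

Finally, let $\widetilde P$ be any kernel and $\widetilde G=(I-\gamma\widetilde P^\pi)^{-1}$. Direct multiplication gives

$$
\widetilde G=G^\pi+\gamma\widetilde G(\widetilde P^\pi-P^\pi)G^\pi,\qquad
\widetilde G(I-\gamma P^\pi)u=u+\gamma\widetilde G(\widetilde P^\pi-P^\pi)u.\tag{11}
$$

## Appendix B: Robust Estimation of Means and Linear Functionals

### B.1 The trimmed mean

**Lemma 2.** *Let $\max(3f,1)\le k\le N$, and let $F\subseteq[k]$ have size $k-f$. Let $Z_i$, $i\in F$, be $(v,b)$-sums whose summands are jointly independent. With probability at least $1-4e^{-L}$, the following holds for all $u\in\mathbb R$ and $z\in\mathbb R^k$:*

$$
z_i\le u+Z_i\ \ \forall i\in F\quad\Longrightarrow\quad\operatorname{trim}(z)\le u+9\psi_k(v+b\sqrt L).
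$$

*The symmetric lower bound holds on the same event.*

*Proof.* The $j$-th smallest entry of $z$ is at most the $j$-th smallest entry indexed by $F$. Thus $\operatorname{trim}(z)$ is at most the average of the $k-2f$ largest entries indexed by $F$. The symmetric statement also holds. It therefore suffices to bound all sums of $k-2f$ of the $Z_i$.

Each such sum is the sum over $F$ minus a sum over $f$ indices. Put $\ell=\log(ek/f)\le L$, with $\ell=0$ if $f=0$. Apply (A1) with $t=L$ to the sum over $F$. Apply it with $t=L+f\ell$ to each of the at most $e^{f\ell}$ subsets of size $f$. Outside probability $4e^{-L}$, every sum in question has absolute value at most

$$
v\sqrt{2kL}+v\sqrt{2f(L+f\ell)}+b(2L+f\ell)\le3k\psi_k(v+b\sqrt L).
$$

Divide by $k-2f\ge k/3$. ∎

The first step also shows that a trimmed mean always lies between honest entries.

### B.2 Linear functionals

Let $f\ge1$, and let $w$ be a fixed array with at least $14f$ positive entries at each pair. Agent $i$ reports $Y_i(y)$ wherever $w_i(y)>0$. Put $z=11\sqrt L$. We assume there is a vector $\theta$ such that, for every fixed array $h$ supported on honest entries with $w_i(y)>0$,

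$$
\mathbb P\left(\Big|\sum_{i,y}h_i(y)(Y_i(y)-\theta(y))\Big|>z\Big(\sum_{i,y}\frac{h_i(y)^2}{w_i(y)}\Big)^{1/2}\right)\le2e^{-4L}.\tag{12}
$$

Let $\bar w=w^{[14f]}$, with cap levels $c(y)$. Since $\bar w\le w$ and their supports agree, (12) also holds for $\bar w$.

We first build a rough estimate of $\langle g,\theta\rangle$ for a fixed vector $g$. A small random group of agents is likely to be honest, but it may miss some pairs. We pass those pairs to further groups and control the failure probability by recursive majority, as in [17].

For $X\subseteq\mathcal X$, define $\mathsf{Rec}(X)$ as follows. If $X$ is empty, return zero. Otherwise, return the median of three independent repetitions of this step:

1. Draw $U\subseteq[N]$ by including each agent independently with probability $1/(10f)$.
2. Let $X_U=\{y\in X:\sum_{i\in U}\bar w_i(y)\ge c(y)/40\}$.
3. Compute
$$\sum_{y\in X_U}g(y)\frac{\sum_{i\in U}\bar w_i(y)Y_i(y)}{\sum_{i\in U}\bar w_i(y)}+\mathsf{Rec}(X\setminus X_U).$$

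Let $\mathsf{Pilot}(g)$ be the median of $J=2\lceil2L\rceil+1$ independent runs of $\mathsf{Rec}(\mathcal X)$.

**Lemma 3.** *The routine $\mathsf{Pilot}(g)$ makes $O(DL)$ calls in expectation. With probability at least $1-2e^{-L}$,*

$$
|\mathsf{Pilot}(g)-\langle g,\theta\rangle|\le7z\Big(\sum_yg(y)^2/c(y)\Big)^{1/2}.
$$

*Proof.* **Size of the recursion.** Fix $y$ and put $\omega_i=\bar w_i(y)/c(y)$. Then $\omega_i\in[0,1]$ and $\sum_i\omega_i\ge14f$. Since $1-e^{-4\omega}\ge(1-e^{-4})\omega$ on $[0,1]$,

$$
\mathbb P\Big(\sum_{i\in U}\omega_i<\tfrac1{40}\Big)\le e^{0.1}\,\mathbb E e^{-4\sum_{i\in U}\omega_i}\le e^{0.1-1.4(1-e^{-4})}<0.3 .
$$

In one run, the expected number of calls containing $y$ is therefore at most $\sum_{j\ge0}0.9^j=10$. The recursion tree is almost surely finite. In expectation, it has at most $10D$ nonempty calls and $30D$ leaves.

**Soundness.** Call every leaf *sound*. Call another node sound if at least two of its three branches have both $U\cap\mathcal B=\emptyset$ and a sound child. A group avoids $\mathcal B$ with probability at least $0.9$.

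Suppose that a child, whatever its input, is unsound with probability at most $1/9$. Then each branch fails with probability at most $1-0.9\cdot\frac89=0.2$. The parent is unsound with probability at most $3(0.2)^2-2(0.2)^3<1/9$. Truncate the tree at a finite depth, declare the truncated nodes sound, and apply this step inductively. Letting the depth grow shows that the root is unsound with probability at most $1/9$. By Hoeffding's inequality, a majority of the $J$ roots are sound, except with probability $e^{-0.3J}\le e^{-L}$.

**Accuracy.** Call a root-to-leaf path *clean* if all its groups avoid $\mathcal B$. Its *value* is the total of the sums over $X_U$ along the path. A median of three numbers lies between any two of them. By induction, the output of a sound root lies between the values of two clean paths.

The sets $X_U$ along a path partition $\mathcal X$. The value of a clean path thus has the form $\sum_{i,y} h_i(y)Y_i(y)$, with honest support and

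$$
\sum_ih_i(y)=g(y),\qquad \sum_i\frac{h_i(y)^2}{\bar w_i(y)}\le\frac{40g(y)^2}{c(y)}.
$$

The trees are independent of the honest reports. Condition on them, apply (12) to every clean path, and average over the trees. All clean paths satisfy the claimed bound, except with probability $60DJe^{-4L}\le e^{-L}$. The sound roots, and hence the final median, then satisfy it too. ∎

We now define $\mathsf{LinEst}(g)$. Consider decompositions $g=\sum_ih_i$, with $h_i(y)=0$ wherever $\bar w_i(y)=0$. Choose one that minimizes the convex objective

$$
\sum_iv_i^2+f^2\max_iv_i^2,\qquad\text{where } v_i^2=\sum_y\frac{h_i(y)^2}{\bar w_i(y)}.\tag{13}
$$

Clip each $\langle h_i,Y_i\rangle$ to the interval $\mathsf{Pilot}(h_i)\pm8zv_i$, and return the sum of the clipped values.

**Lemma 4.** *With probability at least $1-3Ne^{-L}$, we have $|\mathsf{LinEst}(g)-\langle g,\theta\rangle|\le16z\|g\|_{\bar w}$.*

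*Proof.* The objective (13) equals $\max_p\sum_i(1+f^2p_i)v_i^2$. The sum is convex in $h$ and linear in $p$, and the simplex is compact. The minimax theorem therefore lets us minimize over $h$ first. For fixed $p$, the minimizer has $h_i(y)$ proportional to $\bar w_i(y)/(1+f^2p_i)$. Substituting shows that the minimum of (13) is exactly $\|g\|_{\bar w}^2$.

Apply Lemma 3 to each $h_i$, using $\bar w_i\le c$. Apply (12) to each honest agent and to their sum. Outside probability $2Ne^{-L}+2(N+1)e^{-4L}\le3Ne^{-L}$:

- every pilot is within $7zv_i$ of $\langle h_i,\theta\rangle$;
- every honest $\langle h_i,Y_i\rangle$ is within $zv_i$ of $\langle h_i,\theta\rangle$;
- the sum of the honest errors has absolute value at most $z(\sum_iv_i^2)^{1/2}$.

Thus no honest value is clipped, and each adversary contributes an error of at most $15zv_i$. The total error is at most $z(\sum_iv_i^2)^{1/2}+15zf\max_iv_i\le16z\|g\|_{\bar w}$. ∎

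## Appendix C: Proof of Theorem 1

### C.1 Visits and independence

Let $\mathcal V$ be the event that, in each block, every honest agent $i$ visits every pair $x$ between $T\lambda_i(x)/8$ and $3T\lambda_i(x)/8$ times. The multiplicative Chernoff bound gives

$$
\mathbb P(\mathcal V^c)\le8NDe^{-n/48}\le8NDe^{-L}.\tag{14}
$$

On $\mathcal V$, honest agents fill their quotas in all later blocks. The block-0 part of $\mathcal V$ alone implies

$$
m_i(x)\ge T\lambda_i(x)/24\qquad(i\notin\mathcal B).\tag{15}
$$

We use the stack construction familiar from bandits [20]. For each agent, block and pair, draw an independent infinite sequence of i.i.d. outcomes $(r,s')$. Successive visits read successive entries. This generates the correct law of the data.

Consider an ideal run in which honest agents use the first $m_i(x)$ entries of each stack, whether or not they make that many visits. It agrees with the real run on $\mathcal V$. In the ideal run, the stacks of a block are independent of everything computed before that block.

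From now on we analyze the ideal run, conditionally on a census that satisfies (15). We add (14) to the failure probability at the end.

### C.2 Proof of Lemma 1

Take $k=\bar N-f$ in (2). By (15), $m_{(k)}(x)\ge n/24\ge HL$. Since $k\ge3\bar N/4$, we get $\rho\le C\psi_{\bar N}/\sqrt n$. This proves the upper bound on $E$ and fixes $C_1$.

Trimmed means lie between honest entries, so $\|Q_j\|_\infty\le H$ by induction. Put $\eta=36\rho/\sqrt H$, so that $E=4\eta H^2$. If $2\eta H>1$, then $E>2H$ and there is nothing left to prove. Otherwise, define

$$
\phi_\pm(u)=u\pm\eta(2H^2-u^2),\qquad Q^\pm=\phi_\pm(Q^*).
$$

On $[-H,H]$, both maps are nondecreasing, 2-Lipschitz and bounded by $2H$. In particular, $\max_aQ^\pm(s,a)=\phi_\pm(V^*(s))$. By (9),

$$
\pm(Q^\pm-\mathcal TQ^\pm)=\eta\big(2H+\gamma P(V^*)^2-(Q^*)^2\big)\ge\eta(H+\sigma^2).\tag{16}
$$

Fix $x$, and let $k=|\mathcal J(x)|$ and $m=m_{(k)}(x)$. The tables $Q^\pm$ are fixed given the census. For each honest panel member, $(\widehat{\mathcal T}_i^{\,1}Q^\pm-\mathcal TQ^\pm)(x)$ is a $(2\sigma(x)/\sqrt m,\ 4H/m)$-sum. Apply Lemma 2 for both signs and all $x$, at a total failure probability of $8De^{-L}$. By Cauchy–Schwarz and (2), the resulting deviation is at most

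$$
36\psi_k\Big(\frac{\sigma(x)}{\sqrt m}+\frac{H\sqrt L}{m}\Big)\le36\rho\sqrt{\sigma(x)^2+H}\le\eta\big(H+\sigma(x)^2\big).\tag{17}
$$

We claim that $Q^--\gamma^jH\le Q_j\le Q^++\gamma^jH$ for all $j$. This holds at $j=0$. If it holds at $j$, every honest message satisfies

$$
\widehat{\mathcal T}_i^{\,1}Q_j\le\widehat{\mathcal T}_i^{\,1}Q^++\gamma^{j+1}H.
$$

Lemma 2, (17) and (16) then give

$$
Q_{j+1}\le\mathcal TQ^++\eta(H+\sigma^2)+\gamma^{j+1}H\le Q^++\gamma^{j+1}H.
$$

The lower bound is symmetric. Finally, $\gamma^K\le1/(NT)\le\rho$, so $\|Q_K-Q^*\|_\infty\le2\eta H^2+\rho H\le E$. ∎

### C.3 Completion of the proof

Work on the event of Lemma 1. The correction is clipped to $[-E,E]$, so the final error is at most $2E$. This proves (3).

Now assume the gap condition, so that $2E<\Delta$. Since $Q^*(s,\pi(s))\ge V^*(s)-2E$, we have $\pi\in\Pi^*$. Put

$$
u=Q^*-Q_K,\qquad \theta=\mathcal TQ_K-Q_K.
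$$

The policy $\pi$ is greedy for both tables, so $\theta=(I-\gamma P^\pi)u$. Also $\|u\|_\infty\le E$, so clipping cannot increase the distance to $u$. Let $\sigma_K(y)$ be the standard deviation of $r+\gamma\max_aQ_K(s',a)$ at $y$. Then $\sigma_K\le\sigma+E$.

**Block 2.** Define $|g|^2=\sum_yg(y)^2\sigma(y)^2/\min_i\lambda_i(y)$, and put $\kappa=H\sqrt{L/n}$. Row $y$ of $(\widehat P_i^\pi-P^\pi)G^\pi$ is a centered average of $m_i(y)$ i.i.d. rows of $G^\pi$. Each of these rows has seminorm at most $\nu$.

Apply (A2) to these averages and to the scalars $(\widehat P_i^\pi-P^\pi)u(y)$. The rows of $\widehat G_i$ are nonnegative and sum to $H$. Hence (11) gives, outside probability $2NDe^{-L}$, for all honest $i$ and all $x$,

$$
|(\widehat G_i)_x|\le(1+C\kappa)\nu,\qquad\|\widehat G_i\theta-u\|_\infty\le C\kappa E.
$$

**Block 3.** Condition on blocks 0–2. For honest $i$, the variables $\widehat G_i(Y_i-\theta)(x)$ are independent $(v,b)$-sums, with

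$$
v=C\left(\frac{(1+\kappa)\nu}{\sqrt T}+\frac{HE}{\sqrt n}\right),\qquad b=\frac{48H^2}{n}.
$$

By Lemma 2, outside probability $4De^{-L}$,

$$
\|\widehat Q-Q^*\|_\infty\le C\psi_N\left(\frac{\nu}{\sqrt T}+\frac{\kappa\nu}{\sqrt T}+\frac{HE}{\sqrt n}+\frac{H^2\sqrt L}{n}\right)+C\kappa E.
$$

We have $\nu/\sqrt T\le H^{3/2}/\sqrt n$ by (10). Also $E\le C\psi_NH^{3/2}/\sqrt n$ and $\psi_N\le2\sqrt L$. Thus every term after the first is at most $C\psi_NH^{5/2}\sqrt L/n$, which proves (4). The total failure probability is at most $22NDe^{-L}<\delta$. ∎

## Appendix D: Proof of Theorem 3

We use the ideal run of Appendix C. The first claim follows from Lemma 1 and clipping. Under the gap condition, $\pi\in\Pi^*$ again, and we keep the notation $u,\theta,\sigma_K$. It suffices to bound $|\mathsf{LinEst}(\widehat G_x)-u(x)|$.

**Step 1: the model and the variances.** Since $\rho<\infty$, honest panel members have positive quotas. By (15), these quotas are at least $n/24\ge2$.

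Apply (A3) to the reported standard deviations and (A2) to the indicator vectors of next states. Outside probability $3NDe^{-L}$, each honest deviation report lies in $[\sigma_K,\sigma_K+CH\sqrt{L/n}]$. On the same event, each honest row is within $\alpha=C\sqrt{|\mathcal S|L/n}$ of $P_y$ in $\ell_1$.

A panel contains at least $2f\ge f+1$ honest rows. The selected ball therefore has radius at most $2\alpha$, and it contains an honest row. Consequently,

$$
\|\widehat P_y-P_y\|_1\le3\alpha,\qquad\sigma_K\le\widehat\sigma\le\sigma+E+CH\sqrt{L/n}.\tag{18}
$$

By (11) and the triangle inequality,

$$
\|\widehat G\theta-u\|_\infty\le3H\alpha E,\qquad\|\widehat G_x\sigma\|_{\bar\lambda}\le(1+3H\alpha)\,\mathfrak C(\bar\lambda).\tag{19}
$$

**Step 2: the hypothesis of Lemma 4.** Condition on everything before block 3, which fixes $\widehat G$ and $w$. For an array $h$ as in (12), put $v^2=\sum_{i,y} h_i(y)^2/w_i(y)$. By (18), the sum in (12) has variance at most $v^2$. Each sample contributes at most $2H|h_i(y)|/m_i(y)\le2v/\sqrt L$ in absolute value. Thus (A1) with $t=4L$ proves (12). By Lemma 4, outside probability $3NDe^{-L}$,

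$$
|\mathsf{LinEst}(\widehat G_x)-\widehat G\theta(x)|\le C\sqrt L\,\|\widehat G_x\|_{\bar w}\qquad\text{for all }x.\tag{20}
$$

**Step 3: false quotas cost only a constant.** Let $\lambda^\circ$ be $\bar\lambda$ with the adversaries' entries set to zero. Put

$$
\ell(y)=\max_i\bar\lambda_i(y),\qquad \bar\sigma^2=\widehat\sigma^2+24H^2L/n.
$$

By the definition of $\bar\lambda$, we have $\sum_i\lambda_i^\circ(y)\ge14f\ell(y)$. By (15), $w_i\ge T\lambda_i^\circ/(24\bar\sigma^2)$. Hence $T\ell(y)/(24\bar\sigma(y)^2)$ is a feasible level in the definition of $\bar w=w^{[14f]}$. It follows that $\bar w_i\ge T\lambda_i^\circ/(24\bar\sigma^2)$ as well.

Next we compare $\lambda^\circ$ with $\bar\lambda$. Fix $p$ and let $W(y)=\sum_i\lambda_i^\circ(y)/(1+f^2p_i)$. By Cauchy–Schwarz,

$$
W(y)\ge\frac{(\sum_i\lambda^\circ_i(y))^2}{\sum_i\lambda_i^\circ(y)+f^2\ell(y)}\ge\frac{196f^2}{14f+f^2}\,\ell(y)\ge2\ell(y).
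$$

Choose a probability vector $p'\ge p/2+\mathbf 1_{\mathcal B}/(2f)$. Summing separately over honest and adversarial agents gives

$$
\sum_i\frac{\bar\lambda_i(y)}{1+f^2p_i'}\le2W(y)+2\ell(y)\le3W(y).
$$

Thus $\|g\|_{\lambda^\circ}^2\le3\|g\|_{\bar\lambda}^2$ for every $g$, and

$$
\|\widehat G_x\|_{\bar w}\le\sqrt{72/T}\,\|\widehat G_x\bar\sigma\|_{\bar\lambda}.\tag{21}
$$

**Step 4: collecting terms.** By (18) and Lemma 1, $\bar\sigma\le\sigma+\zeta$ with $\zeta=CH^{3/2}\sqrt{L/n}$. The array $\bar\lambda$ has the same support as $\lambda$, and its positive entries are at least $\lambda_{\min}$. So (6) applies to it and gives

$$
\|g\|_{\bar\lambda}\le\psi_{\bar N}\|g\|_2/\sqrt{\lambda_{\min}}.
$$

In particular, $\|\widehat G_x\|_{\bar\lambda}\le\psi_{\bar N}H/\sqrt{\lambda_{\min}}$. By (10), also $\mathfrak C(\bar\lambda)\le\psi_{\bar N}H^{3/2}/\sqrt{\lambda_{\min}}$. Combining (19)–(21) bounds the error by

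$$
C\sqrt{\frac LT}\,\mathfrak C(\bar\lambda)+C\psi_{\bar N}\sqrt{\frac Ln}\,\big(H^{5/2}\alpha+H\zeta\big)+3H\alpha E.
$$

Substituting $\alpha$, $\zeta$ and the bound on $E$ gives (8). The total failure probability is at most $22NDe^{-L}<\delta$. ∎

## Appendix E: Proof of Theorem 2

■ **Construction of the second instance.** Let $\pi,x,p$ attain $\mathfrak C$. Write $G=G^\pi$ and

$$
\beta_i=1+f^2p_i,\qquad W(y)=\sum_i\frac{\lambda_i(y)}{\beta_i},\qquad t_y=\frac{G(x,y)}{8\,\mathfrak C\sqrt T\,W(y)}.
$$

By the definition of $\mathfrak C$,

$$
\sum_yW(y)t_y^2\sigma(y)^2=\frac1{64T}.\tag{22}
$$

By (6) and the second condition on $T$, we have $t_y\le1/(8H)$. By (6), (22) and the first condition, we have $t_y\sigma(y)\le1/(8H)$.

Define $\mathcal M'$ by multiplying the reward law and the transition law at $y$ by the respective densities

$$
1+t_y(r-R(y))\qquad\text{and}\qquad1+t_y\gamma(V^*(s')-P_yV^*).
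$$

Both have mean one and lie in $[3/4,5/4]$. The mean of $r+\gamma V^*(s')$ increases by $\xi(y)=t_y\sigma(y)^2$. Also $\|P'_y-P_y\|_1\le t_y\sigma(y)\le1/(8H)$. Since $-\log(1+a)\le-a+a^2$ for $|a|\le1/4$, the KL divergence of one outcome at $y$, from $\mathcal M$ to $\mathcal M'$, is at most $t_y^2\sigma(y)^2$.

■ **Separation of the optimal values.** By Cauchy–Schwarz, (22) and the maximality of $\mathfrak C$,

$$
\|G\xi\|_\infty=G\xi(x)=\frac{\mathfrak C}{8\sqrt T}.
$$

Let $G'=(I-\gamma P'^\pi)^{-1}$. The $Q$-function of $\pi$ in $\mathcal M'$ is $Q^*_{\mathcal M}+G'\xi$, and it is at most $Q^*_{\mathcal M'}$. By (11),

$$
Q^*_{\mathcal M'}(x)-Q^*_{\mathcal M}(x)\ge G'\xi(x)\ge\frac78\,G\xi(x)\ge\frac{\mathfrak C}{10\sqrt T}.\tag{23}
$$

■ **Attack strategy.** Let $\mathbb P_i,\mathbb P_i'$ be the laws of agent $i$'s entire data set in the two MDPs. Let $\kappa_i=\mathrm{KL}(\mathbb P_i\|\mathbb P_i')$, and let $d_i$ be their total variation distance. The chain rule and (22) give

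$$
\kappa_i\le T\sum_y\lambda_i(y)t_y^2\sigma(y)^2,\qquad\sum_i\frac{\kappa_i}{\beta_i}\le\frac1{64}.\tag{24}
$$

Let $I=\{i:\beta_i>2\}$. Then $\sum_{i\in I}\beta_i\le2f^2$. By Pinsker's inequality and Cauchy–Schwarz,

$$
\sum_{i\in I}d_i\le\Big(\frac12\sum_i\frac{\kappa_i}{\beta_i}\Big)^{1/2}\Big(\sum_{i\in I}\beta_i\Big)^{1/2}\le\frac f8.
$$

Before the run, corrupt each $i\in I$ independently with probability $d_i/(1+d_i)$. A corrupted agent follows the protocol on fabricated data. It draws those data from $(\mathbb P_i'-\mathbb P_i)_+/d_i$ under $\mathcal M$, and from $(\mathbb P_i-\mathbb P_i')_+/d_i$ under $\mathcal M'$. In both MDPs, the data used by an agent $i\in I$ then have law $\max(\mathbb P_i,\mathbb P_i')/(1+d_i)$.

■ **Reduction to estimation error.** By (24), the agents outside $I$ have total KL divergence at most $1/32$. The joint laws of all data used in the protocol are therefore within total variation distance $1/8$. The same holds for the output of any algorithm.

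By (23), on one of the two MDPs the error is at least $\mathfrak C/(20\sqrt T)$ with probability at least $7/16$. Markov's inequality gives $\mathbb P(|\mathcal B|>f)\le1/8$. Hence some fixed set $\mathcal B$ of size at most $f$ has conditional error probability at least $5/16$. Conditioning on $\mathcal B$ does not change the law of the honest data. ∎

## Appendix F: Proof of Theorem 4

The stack construction also generates a Markov trajectory, since each visit reads a previously unread outcome. The upper-bound proofs use independence of the visited pairs only in (14). It therefore suffices to prove the final bound in (14).

We use Paulin's Bernstein inequality for non-reversible chains, together with his bound $1/(2\tau)$ on the pseudo-spectral gap [19]. Consider a stationary, irreducible, aperiodic finite chain with mixing time at most $\tau$. The number $M$ of visits in $t$ steps to a point of stationary mass $\lambda$ satisfies

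$$
\mathbb P(|M-t\lambda|\ge a)\le2\exp\left(-\frac{a^2}{2\tau\,[\,8(t+2\tau)\lambda+20a\,]}\right).
$$

Take $t=T/4\ge2\tau$ and $a=t\lambda/2$. The right side is at most $2e^{-n/(832\tau)}$. Starting anywhere in the support of $\lambda_i$ multiplies the probability of any event by at most $1/\lambda_{\min}$. A union bound over agents, pairs and blocks gives $\mathbb P(\mathcal V^c)\le8NDe^{-L}$.

For the lower bound, the initial laws and behavior policies agree in the two MDPs. Under $\mathcal M$, agent $i$ visits $y$ exactly $T\lambda_i(y)$ times in expectation. The chain rule again yields (24), and the rest of Appendix E is unchanged. ∎
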